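# Small-Memory Methods Need Nearly √p Epochs on Large Regularized Finite Sums, Even with Uniform Sampling and Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

PROXTONE, SAG and MISO obtain linear convergence by keeping a table with one entry for each of the $n$ terms of a finite sum. We prove unconditional lower bounds for methods that cannot afford such a table. A method keeps $S$ bits and may compute anything from the examples it reads. It may alternate between uniform samples, freshly reshuffled passes and passes in a stored order, but it does not choose indices itself. If $n\ge p^{32}S^3$ and $\log n=p^{o(1)}$, every such method needs $n\,p^{1/2-o(1)}$ reads in the worst case to solve $p$-dimensional logistic regression, with regularization weight $n^{-2}$, to accuracy $1/(4n)$. On the same class of separable data, a known interior point method with $\tilde O(p^2)$ space needs only $\tilde O(\sqrt p)$ passes. Random sampling therefore cannot improve the exponent of this Newton-type method. The proof introduces a way to treat random streams in which every example returns many times. For methods that use only uniform samples, we also show that solving a one-dimensional quadratic sum to distance less than $1/(2n)$ takes $\tilde\Theta(n^2/S)$ samples when $\log n\lesssim S\lesssim n$.

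## 1 Introduction and problem statement

We study the regularized finite sum

$$
\min_{x\in\mathbf R^p}\ f(x):=\frac1n\sum_{i=1}^n g_i(x)+h(x), \tag{1.1}
$$

where the smooth convex loss $g_i$ is determined by a training example $a_i$, and $h$ is a convex regularizer. We are interested in $n$ much larger than $p$. The cost of a method is the number of examples it reads, and $n$ reads make one epoch.

The proximal stochastic gradient method reads one random example per step and stores only its iterate. Its error decreases sublinearly. SAG [21], MISO [16] and Shi's PROXTONE [23] sample in the same way, but they store a gradient or a quadratic model for every $g_i$. On sufficiently well-conditioned problems, their error falls by a constant factor per epoch. The price is memory proportional to $n$.

Other methods avoid the table. Prox-SVRG [26], Katyusha [1] and stochastic variance-reduced Newton [11] combine random samples with full passes. Their guarantees depend on a condition number. Batch Newton-type methods [14] use full passes only. Among these, the interior point method of Lee and Sidford [13], as implemented by Liu et al. [15], solves linear programs in $\tilde O(\sqrt p)$ passes and $\tilde O(p^2)$ space, with only logarithmic dependence on conditioning.

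The aim of [23] was to combine the advantages of random sampling and of second-order information. This raises the following question. *Without a table, can any combination of the two beat the batch Newton-type bound?*

We show that the worst-case exponent cannot be improved.

- **Sampling, reshuffling and full passes together.** Suppose that $n\ge p^{32}S^3$ and $\log n=p^{o(1)}$. Then a method with $S$ bits needs $p^{1/2-o(1)}$ epochs for weakly regularized logistic regression (Theorem 3.1 and Corollary 3.2). This holds for accuracy $1/(4n)$ in the objective and for distance $1$ from the solution.
- **Sampling alone.** With the sampling scheme of PROXTONE, a linear rate $e^{-\Omega(T/n)}$ after $T$ samples requires $\Omega(n/\log n)$ bits, already for one-dimensional quadratics (Theorem 3.4).

Three lines of earlier work are close to ours.

*Oracle lower bounds* for finite sums were proved by Woodworth and Srebro [25]. For second-order methods, they were proved by Arjevani and Shamir [3] and recently in [24, 27]. Arjevani [2] showed that variance reduction needs the sampled index. Memory–query tradeoffs are also known for a single convex function; see [17]. These results restrict what the oracle reveals. In logistic regression a single gradient can reveal the whole example, so such arguments cannot give more than one pass.

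*Memory–sample lower bounds* [20, 22] concern fresh samples from a population. In (1.1), the same examples return in every epoch.

*Streaming lower bounds* allow repeated passes in one order. Assadi, Karpov and Zhang [4] showed that $r$ passes require $n^{\Omega(1/r)}$ space for planar linear programming. Chakrabarti, Cormode and McGregor [9] treated an order that is random but drawn only once. Such proofs divide the data among communicating players, and the division is lost when the order is redrawn. For arbitrary access sequences, the known bounds for decision problems exceed $n$ only by polylogarithmic factors [5, 6]. To our knowledge, no polynomial lower bound on the number of epochs was known for explicit data under resampling or reshuffling.

Our proof has two parts. First, we encode a chain of $p^{1/2-o(1)}$ pointers in a separable data set. Second, we show that the method cannot notice when a sparse random set of other examples always arrives together with a given link of the chain. This restores a division of the relevant data among players.

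Section 2 describes the methods we cover and puts them in a form suited to the analysis. Section 3 states the results, and Section 4 concludes. The main proofs are in the Appendix.

### 1.1 Notations and Assumptions

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

Class labels are absorbed into the examples. A vector $x$ *separates* the data if $a_i^Tx>0$ for all $i$. Let $\mathcal D(n,p)$ be the class of data sets $a_1,\dots,a_n\in\mathbf R^p$ such that $\|a_i\|\le1$ for all $i$ and some unit vector $x$ satisfies $\min_i a_i^Tx\ge p^{-4}$. Regularized logistic regression is (1.1) with

$$
g_i(x)=\log\bigl(1+e^{-a_i^Tx}\bigr),\qquad h(x)=\frac{\|x\|^2}{2n^2}\quad\text{or}\quad h(x)=\frac{\|x\|_1}{n^2}. \tag{1.2}
$$

The gradients and Hessians of these $g_i$ are Lipschitz with absolute constants. We denote a minimizer by $x^\star$ and the optimal value by $f^\star$.

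We write $\mathrm{TV}$, $\mathrm{KL}$ and $I$ for total variation, relative entropy and mutual information. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and three other standard facts.

If $\xi=(\xi_c)$ has independent coordinates, then for every random variable $Y$ and every fixed set $V$ of coordinates,

$$
I(Y;\xi_V)\le\sum_{c\in V}I(Y;\xi_c\mid\xi_{<c}),\qquad \sum_c I(Y;\xi_c\mid\xi_{<c})=I(Y;\xi). \tag{1.3}
$$

Let $\nu$ be uniform on a subset of density $\mu$ in a finite product set. Its marginals satisfy

$$
\sum_c\mathrm{KL}(\nu_c\,\|\,\mathrm{uniform})\le\log(1/\mu). \tag{1.4}
$$

Finally, if $\nu(A)\le u(A)$ for two distributions $\nu,u$ and an event $A$ with $u(A)>0$, then

$$
\mathrm{KL}(\nu\|u)\ge\frac{(u(A)-\nu(A))^2}{2u(A)}. \tag{1.5}
$$

## 2 The bounded-memory stochastic method

Algorithm 1 describes the methods to which our bounds apply.

---

**Algorithm 1.** A generic method with $S$ bits of memory

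**Input:** a fixed initial state $W\in\{0,1\}^S$, and a *stored order*, which is a uniformly random permutation of $[n]$ drawn once.

1. **repeat**
2. Use $W$ to request one of the following:
   - one independent uniform index;
   - a complete pass in a fresh uniformly random order;
   - a complete pass in the stored order.
3. For each index $i$ delivered, replace $W$ by a function of $(W,i,a_i)$.
4. **until** the method decides to stop.

**Output:** a function $\hat x$ of $W$.

---

All decisions and updates are arbitrary. They may also depend, at no charge, on a random tape, on the stored order, and on the number of examples read so far. The *cost* $T$ is a bound on the number of examples read in any run.

Since the stored order is known, the method can rename indices by their stored positions. Cyclic passes in the order $1,\dots,n$ are therefore included. With uniform sampling and finite precision, Algorithm 1 covers stochastic gradient descent, random reshuffling, Prox-SVRG, Katyusha, and subsampled Newton and quasi-Newton methods. All of these store $\mathrm{poly}(p)$ numbers.

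For the analysis we fix the schedule and cut the stream into short *slots*.

---

**Algorithm 2.** The slotted form, with parameters $J$ and $m$

**Input:** a fixed initial state. Give each index an independent uniform *stored label* in $[m]$. Stored slot $j$ consists of the indices with label $j$, in a uniformly random order drawn once.

1. **for** $J$ rounds **do**
2. Read the $m$ stored slots.
3. Draw fresh uniform labels in $[m]$, and read the resulting $m$ slots, each in a fresh uniformly random order.
4. Read $2m$ sampling slots. For each of them, give every index an independent $\mathrm{Poisson}(1/m)$ label, include it that many times, and shuffle uniformly.
5. **end for**

After each slot, the state is replaced by a function of the old state and the ordered contents of the slot. This function may depend on the slot number and on the index lists of the stored slots.

**Output:** a function of the final state and those index lists.

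---

Step 2 is a pass in a uniformly random stored order, and Step 3 is a reshuffled pass. Step 4 delivers a $\mathrm{Poisson}(2n)$ number of independent uniform samples.

**Lemma 2.1.** *Fix the random tape of Algorithm 1, and let its cost be $T\le n^2$. For any $m$, Algorithm 2 simulates it with $J=2\lceil T/n\rceil$ rounds and $S+O(\log n)$ bits, except with probability at most $Je^{-n/4}$.*

*Proof.* Store the simulated state, its read counter and its pending request. Ignore everything that was not requested. By the Chernoff bound, Step 4 delivers at least $n$ samples in every round, except with the stated probability.

A pass request that is pending at the start of a round is served in that round. If a sample request is pending, then Step 4 serves $n$ samples, or reaches a pass request, or ends the run. Hence every two rounds either end the run or serve at least $n$ reads. ∎

## 3 Complexity Analysis

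Our main result concerns the task of finding any separating vector.

**Theorem 3.1.** *There are absolute constants $C,c_0>0$ with the following property. Let $p\ge C$, $S\ge1$ and*

$$
p^{32}S^3\le n\le\exp(p^{c_0}).
$$

*Suppose that Algorithm 1, with $S$ bits, outputs a separating vector with probability at least $2/3$ on every data set in $\mathcal D(n,p)$. Then its cost satisfies*

$$
T\ \ge\ n\sqrt p\,\exp\Bigl(-C\sqrt{\log p\,\log\log n}\Bigr). \tag{3.1}
$$

*The hard data sets have rational entries with $O(\log p)$ bits.*

The proof is in Appendix A. When $\log n=p^{o(1)}$, the right side of (3.1) is $n\,p^{1/2-o(1)}$.

We now pass to logistic regression. Every data set in $\mathcal D(n,p)$ admits a vector $x$ with

$$
\|x\|_\infty\le1,\qquad \min_i a_i^Tx\ge p^{-4}/2. \tag{3.2}
$$

For any such $x$, put $\bar x=2p^4\log(8n)\,x$. Then every $g_i(\bar x)\le1/(8n)$. For $n\ge p^{32}$ and large $p$, we also have

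$$
h(\bar x)\le\frac{4p^9\log^2(8n)}{n^2}\le\frac1{8n}.
$$

Thus $0\le f^\star\le f(\bar x)\le1/(4n)$.

If $f(\hat x)-f^\star\le1/(4n)$, then every $g_i(\hat x)\le1/2<\log2$, so $\hat x$ separates the data. Also $g_i(x^\star)\le1/4<\log(1+e^{-1})$, so $a_i^Tx^\star>1$ for all $i$. Every point within distance $1$ of $x^\star$ therefore separates the data as well. This proves the following.

**Corollary 3.2.** *Let $n,p,S$ be as in Theorem 3.1, and take either regularizer in (1.2). Suppose that on every data set in $\mathcal D(n,p)$, with probability at least $2/3$, the output of Algorithm 1 satisfies*

$$
f(\hat x)-f^\star\le\frac1{4n}\qquad\text{or}\qquad\|\hat x-x^\star\|\le1 .
$$

*Then its cost satisfies (3.1).*

Three remarks put these bounds in context.

- **The exponent $1/2$ is optimal on $\mathcal D(n,p)$,** both for separation and for the objective value. Liu et al. [15, Theorem 1.1] consider linear programs with $d$ variables, $M\ge d$ constraints and a unit cost vector. They assume that the feasible region lies in a ball of radius $R$ and contains a ball of radius $r$ with known center. They reach accuracy $\epsilon$ in $\tilde O(\sqrt d\log(MR^2/(r\epsilon)))$ passes and $\tilde O(d^2)$ space. Apply this to
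$$
\max\{\gamma:\ a_i^Tx\ge\gamma\ \text{for all }i,\ \ \|x\|_\infty\le1,\ \ \gamma\ge-3\}.
$$
Here $R=O(\sqrt p)$, and the ball of radius $1/2$ about $(0,-2)$ is feasible. In $\tilde O(\sqrt p)$ passes we obtain (3.2), and hence $\bar x$.
- **A memory restriction is necessary.** Since $\nabla g_i(0)=-a_i/2$, a table of gradients at the origin determines the whole problem after one pass.
- **The regularization must be weak.** With a ridge weight of at least $1/n$, Prox-SVRG reaches this accuracy in $O(\log n)$ epochs [26].

Theorem 3.1 rests on a result about random streams that does not involve convexity.

A *chain problem* with parameters $(k,G,N)$ has disjoint layers of *cells* $\mathcal C_0,\dots,\mathcal C_k$. Layer $t$ is partitioned into $G_t\le G$ classes, each of size $N$. Every cell $c\in\mathcal C_t$ with $t<k$ has a pointer $X(c)\in\mathcal C_{t+1}$. From a fixed $c_0\in\mathcal C_0$, the pointers define a path $c_{t+1}=X(c_t)$.

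A fixed rule assigns to each history $(c_0,\dots,c_{t-1})$ a class $A_t$ of layer $t$. The path is *legal* if $c_t\in A_t$ for all $t\ge1$. The random input consists of independent uniform pointers, conditioned on the path being legal.

For each cell $c$ that has a pointer, the data set contains one example, at a fixed index, determined by $(c,X(c))$. All other examples are fixed. The task is to output $c_k$.

**Theorem 3.3.** *Let $k$ be sufficiently large, $m=k^4$, $1\le J\le k/(4\log k)$, $S\ge1$ and $N\ge k^{52}G^2S^3$. On any chain problem with parameters $(k,G,N)$, Algorithm 2 with $S$ bits outputs $c_k$ with probability $O(1/k)$. The implied constant is absolute.*

The proof is in Appendix B. Following one pointer per pass takes $k$ passes, so the bound on $J$ is sharp up to a logarithmic factor.

Our last result concerns methods that make no passes. For them, the tradeoff extends to memory of order $n$.

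**Theorem 3.4.** *There are absolute constants $C,c>0$ such that the following holds for $n\ge C$ and $C\log n\le S\le cn$. Let $p=1$, $h=0$ and $g_i(x)=\frac12(x-a_i)^2$ with $a_i\in\{0,1\}$. Suppose that Algorithm 1 uses only uniform samples and, on every input, achieves $|\hat x-x^\star|<1/(2n)$ with probability at least $2/3$. Then*

$$
T\ge cn^2/S .
$$

*Conversely, $T=O(n^2\log n/S)$ samples suffice.*

The proof is in Appendix C. By Markov's inequality, a guarantee $\mathbb E|x^T-x^\star|^2\le O(1)\,e^{-\Omega(T/n)}$ gives this accuracy after $O(n\log n)$ samples. Such a guarantee therefore requires $S=\Omega(n/\log n)$.

## 4 Conclusions

With uniform sampling alone, a constant-factor decrease per epoch needs memory nearly proportional to $n$. Full passes remove this need on well-conditioned problems. On large, weakly regularized logistic regression problems, however, a small-memory method needs $p^{1/2-o(1)}$ epochs, however it combines uniform samples, reshuffling and curvature information. A batch Newton-type method already attains this exponent on the class we considered.

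Two restrictions remain. Theorem 3.1 covers memory up to $n^{1/3}/\mathrm{poly}(p)$, and we do not know whether it extends to $n/\mathrm{poly}(p)$. It also does not cover methods that choose the indices they read. We have not tried to optimize the exponent $32$.

## Appendix

## A Proof of Theorem 3.1

We encode a chain problem by linear inequalities. Hiding a chain among nearly orthogonal vectors goes back to Nemirovski's lower bound for parallel optimization [18]; see also [8]. A direct encoding of $k$ pointers loses a fixed fraction of its signal at each step and needs about $k^3$ dimensions. We use nested addresses to bring this down to $k^{2+o(1)}$.

### A.1 The chain and its inequalities

Fix integers $L\ge1$ and $N\ge2$, and a power of two $b\ge2$. Put $r=\lceil\log_2N\rceil$. Let $q$ be the least power of two with $q\ge8b(2r)^{L+1}$, and put $\eta=r/q$. Then

$$
\eta\le\frac1{4bK}\le\frac1{64},\qquad\text{where }K=4(2r)^L .
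$$

For $u\in[N]$, take the polynomial whose coefficients are the $r$ binary digits of $u-1$. Evaluate it on the fields with $b$ and $q$ elements. This gives Reed–Solomon words $\varphi_u\in[b]^b$ and $\psi_u\in[q]^q$. In each of the two codes, the words of distinct $u$ agree in at most $r$ positions.

List the vertices of the complete $b$-ary tree of depth $L$ in preorder as $w_0,\dots,w_k$. Thus $b^L\le k<2b^L$. Write $|w|$ for the depth of $w$, and $wi$ for its $i$-th child. Define

$$
\mathcal C_t=\{(w_t,\alpha,u):\ \alpha\in[b]^{|w_t|},\ u\in[N]\}.
$$

We call $\alpha$ the *address* of the cell. A class consists of the cells of one layer that share an address, so $G=b^L\le k$. Fix any $c_0\in\mathcal C_0$.

The legality rule is as follows. If the path visits $(w,\alpha,u)$, then its cell at the child $wi$ must have address $(\alpha,\varphi_u(i))$. A parent precedes its children in preorder, so this rule depends only on the earlier path.

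Introduce variables $x[w,\alpha,y,y']$ for $y,y'\in[q]$. There are at most $2b^{2L}q^2$ of them. For a cell $c=(w,\alpha,u)$, define the linear forms

$$
M_{w,\alpha}=\frac1q\sum_{y,y'}x[w,\alpha,y,y'],\qquad
E_c=\frac1q\sum_yx[w,\alpha,y,\psi_u(y)],\qquad
D_c=M_{w,\alpha}-E_c .
$$

Consider the inequalities

$$
0\le x\le1,\qquad E_{c_0}\ge1,\qquad \sum_\alpha M_{w,\alpha}\le1\quad\text{for all }w, \tag{A.1}
$$

$$
\sum_{i=1}^b\bigl(M_{wi,(\alpha,\varphi_u(i))}-E_c\bigr)\le2rD_c\quad\text{for all }c=(w,\alpha,u)\text{ with }|w|<L, \tag{A.2}
$$

$$
E_{X(c)}\ge E_c-2\eta D_c\quad\text{for all }c\notin\mathcal C_k. \tag{A.3}
$$

Only (A.3) depends on the input, and each pointer occurs in exactly one inequality.

**Lemma A.1.** *If the path is legal, then (A.1)–(A.3) have a solution.*

*Proof.* For each path cell $(w,\alpha,u)$ and each $y$, set $x[w,\alpha,y,\psi_u(y)]=1$. Set all other variables to zero. Then (A.1) holds. For a cell $c=(w,\alpha,u)$ there are three cases.

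1. The cell is on the path. Then $E_c=1$ and $D_c=0$. By legality, every summand in (A.2) is zero. Both sides of (A.3) equal $1$.
2. The path cell at $w$ is $(w,\alpha,u')$ with $u'\ne u$. Then $0\le E_c\le\eta$ and $D_c\ge1/2$. The left side of (A.2) is at most the number of agreements between $\varphi_u$ and $\varphi_{u'}$, which is at most $r\le2rD_c$. The right side of (A.3) is nonpositive.
3. The path cell at $w$ has an address other than $\alpha$. Then $E_c=D_c=0$. By legality, no address extending $\alpha$ is used at a child of $w$. Hence (A.2) reads $0\le0$, and the right side of (A.3) is zero. ∎

**Lemma A.2.** *Suppose that $0\le x\le1$ and that $x$ violates each of the other inequalities by at most $\theta=1/(20k)$. If the path is legal, then $c_k$ is the unique cell $c\in\mathcal C_k$ with $E_c>1/2$.*

*Proof.* Write $E_t,D_t$ for the values at $c_t$. Every $D_t$ is nonnegative. Put

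$$
\Delta_j=\sum_{t:\,|w_t|=j}D_t,\qquad \Delta=\sum_{j=0}^L\Delta_j .
$$

By (A.1), $\Delta_0\le2\theta$.

Fix an internal vertex $w=w_s$. Let $\Delta(w)$ be the sum of $D_t$ over its subtree, including $w$. Let $k(w)$ be the number of its proper descendants. A subtree is an interval in preorder. Summing (A.3) along the path therefore gives

$$
E_s-E_t\le2\eta\Delta(w)+k(w)\theta
$$

for every child $w_t$ of $w$. By legality, the addresses in (A.2) for $c_s$ are those of the path. Hence

$$
\sum_{w_t\text{ child of }w}D_t\le2rD_s+\theta+b\bigl(2\eta\Delta(w)+k(w)\theta\bigr).
$$

The subtrees rooted at a given depth are disjoint. Summing over them yields

$$
\Delta_{j+1}\le2r\Delta_j+\Gamma,\qquad \Gamma:=2b\eta\Delta+2bk\theta .
$$

Since $\Delta_0\le\Gamma$, we get $\Delta_j\le2(2r)^j\Gamma$. Thus

$$
\Delta\le K\Gamma\le\Delta/2+2Kbk\theta .
$$

It follows that $\Delta\le4Kbk\theta$ and $2\eta\Delta\le2k\theta$. Summing (A.3) over the whole path now gives

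$$
E_k\ge1-\theta-2\eta\Delta-k\theta\ge1-4k\theta=4/5 .
$$

For any other $c\in\mathcal C_k$, the forms $E_c$ and $E_{c_k}$ share at most $r$ variables. So (A.1) gives $E_c+E_k\le1+\theta+\eta$, and hence $E_c<1/2$. ∎

### A.2 The data set

Assume $p\ge2b^{2L}q^2+1$, which implies $k\le\sqrt p$. Write each inequality as $v^Tx+v_0\ge0$. The coefficient vectors of $M_{w,\alpha}$, $E_c$ and $D_c$ have $\ell_1$ norms at most $q$, $1$ and $q$. Therefore $\|(v,v_0)\|_1\le p$.

Put $\theta'=\theta/(2p)$ and introduce one more coordinate $x_0$. For each inequality, create the example

$$
a=\frac1{2p}\,(v,\ v_0+\theta').
$$

Add the example $(0,1)$, and pad all examples with zeros to dimension $p$. They have norm at most $1$ and rational entries with $O(\log p)$ bits.

Let $x$ be the solution from Lemma A.1. The vector $(x,1)$ has norm at most $\sqrt p$, and its inner product with every example is at least $1/(80kp^2)$. The margin is therefore at least $1/(80p^3)\ge p^{-4}$.

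Conversely, suppose that $(x,x_0)$ separates the data. Then $x_0>0$, and $x/x_0$ violates each inequality by at most $\theta'$. Clipping $x/x_0$ to the unit cube moves each coordinate by at most $\theta'$. After clipping, every violation is at most $(p+1)\theta'\le\theta$. By Lemma A.2, a fixed function of any separating vector equals $c_k$.

### A.3 Choice of parameters

Take $N=p^{30}S^3$, so that $r\le2\log n$. Put

$$
\Upsilon=\sqrt{\log p\,\log\log n},\qquad L=\Bigl\lceil\sqrt{\log p/\log\log n}\,\Bigr\rceil .
$$

Then $L\log\log n\le2\Upsilon$ and $(\log p)/L\le\Upsilon\le\sqrt{c_0}\log p$.

The required dimension is at most $513(2rb)^{2L+2}$. Let $b$ be the largest power of two for which this quantity is at most $p$. At $b=2$ its logarithm is $O(\Upsilon)$, so $b\ge2$ when $c_0$ is small enough.

By maximality, $513(4rb)^{2L+2}>p$. Also $\log b\le\Upsilon$. Together these give

$$
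\log k\ge L\log b\ge\tfrac12\log p-O(\Upsilon). \tag{A.4}
$$

In particular, $k$ is large when $p$ is large and $c_0$ is small.

There are at most $3pN\le n$ examples. Add copies of $(0,1)$ until there are exactly $n$. The resulting data set lies in $\mathcal D(n,p)$ whenever the path is legal.

Suppose that a method as in Theorem 3.1 has cost $T\le nk/(10\log k)$. By averaging, we can fix its random tape so that it succeeds with probability at least $2/3$ on the random chain input. Lemma 2.1 simulates it with at most $pS$ bits and $J\le k/(4\log k)$ rounds. The simulation finds $c_k$ with probability at least $2/3-Je^{-n/4}$.

On the other hand, $G\le k\le\sqrt p$ gives $N\ge k^{52}G^2(pS)^3$. This contradicts Theorem 3.3. Hence $T>nk/(10\log k)$, and (A.4) gives (3.1). ∎

## B Proof of Theorem 3.3

The *schedule* of an index is the list of all its labels in Algorithm 2. We will give a sparse set of cells in each layer the same schedule as the path cell in that layer. The first lemma shows that a small state hardly detects this change in a single labeling. It uses a Shearer-type inequality [10]. Blanc [7] makes a related use of subsampling to limit information in adaptive data analysis.

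### B.1 Changing one labeling

**Lemma B.1.** *Let $\xi_c$, for $c$ in a finite set, be independent with a discrete law $P$. Fix values $z_c$ with $P(z_c)\ge\beta>\rho>0$. Let $Y\in\{0,1\}^S$ be a function of $\xi$ and independent randomness, and let $\mathsf K$ be its law.*

*For a set $Q$, let $\mathsf K^Q$ be the law of $Y$ when $\xi_c=z_c$ for $c\in Q$ and the other labels are independent with laws*

$$
\frac{P-\rho\,\delta_{z_c}}{1-\rho}, \tag{B.1}
$$

*where $\delta_z$ is the point mass at $z$. If $Q$ contains each $c$ independently with probability $\rho$, then*

$$
\mathbb E_Q\,\mathrm{TV}(\mathsf K^Q,\mathsf K)\le\sqrt{\rho S/\beta}.
$$

*Proof.* Draw $\xi$ and $Y$ from their original law. Independently, let $V$ contain each $c$ with probability $\rho/\beta$. Put each $c\in V$ with $\xi_c=z_c$ into $Q$, independently with probability $\beta/P(z_c)$.

Then $Q$ contains each $c$ independently with probability $\rho$. Given $Q$, the labels have exactly the law in the statement. So $\mathsf K^Q$ is the conditional law of $Y$ given $Q$.

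The set $Q$ is generated from $(V,\xi_V)$ by independent coins. By data processing and (1.3),

$$
I(Y;Q)\le\mathbb E_V\,I(Y;\xi_V)\le\frac\rho\beta\,I(Y;\xi)\le\frac{\rho S}\beta .
$$

Pinsker's and Jensen's inequalities finish the proof. ∎

### B.2 The schedules of the path

There are $B=4mJ\le k^5$ slots. For $1\le t<k$, let $z_t$ be the schedule of $c_t$. These schedules are independent of each other and of $X$. Each has the law of the schedule of a fixed index.

Put $s_0=0$. For $1\le t<k$, let $s_t$ be the largest $s\in\{s_{t-1},\dots,B\}$ such that $z_t$ has no occurrence in slots $s_{t-1}+1,\dots,s$. Call $z=(z_t)$ *regular* if

1. no slot contains more than one occurrence in total from $z_1,\dots,z_{k-1}$, and
2. $s_{k-1}=B$.

The first condition fails with probability at most

$$
(J+1)\frac{k^2}{2m}+2mJ\,\frac{k^2}{2m^2}\le\frac1k .
$$

Suppose that the first condition holds and the second fails. Then $z_t$ occurs in slot $s_t+1$ for every $t$, and these slots strictly increase. Steps 2, 3 and 4 are executed $3J$ times in total. One execution must therefore contain $\ell=\lceil\log k\rceil$ consecutive path cells in increasing slots.

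For a given execution and a given first layer, this has probability at most $\binom{2m}{\ell}m^{-\ell}\le2^\ell/\ell!$. A union bound gives $3Jk\,2^\ell/\ell!\le1/k$ for large $k$.

Thus $z$ is regular with probability at least $1-2/k$. From now on we condition on a fixed regular $z$.

### B.3 Cells that copy these schedules

Put

$$
\rho=\frac1{k^{16}S},\qquad \bar\rho=\frac\rho m=\frac1{k^{20}S}.
$$

For $1\le t<k$, let $\mathcal P_t$ be the set of cells in layer $t$ whose stored label is the one specified by $z_t$. Let $Q_t$ contain $c_t$, and each other cell of $\mathcal P_t$ independently with probability $\rho$. Let $Q_k$ contain $c_k$, and each other cell of $\mathcal C_k$ independently with probability $\bar\rho$. In the original experiment these sets have no effect on the run.

Now define a *modified experiment*. It has the same law of $X$, of the stored slots and of the sets $Q_t$. In each fresh labeling of Step 3 or Step 4, and for each $1\le t<k$:

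- the cells of $Q_t$ receive the label specified by $z_t$;
- the cells of $\mathcal P_t\setminus Q_t$ receive independent labels from (B.1), with that label as $z_c$.

All other labels and all within-slot shuffles are drawn as before. By regularity, every specified Poisson label is $0$ or $1$. So every specified label has probability at least $\beta=1/(2m)$, and (B.1) is well defined.

Given $X$, the stored slots and the sets $Q_t$, the state evolves as a Markov chain in both experiments. Take one transition for each pass and one for each sampling slot. The transitions for stored passes agree. Couple the two chains one transition at a time. The probability that they ever differ is at most the sum of the expected total variation distances between their transitions, with expectations taken in the original experiment.

In the original experiment, condition on $X$, the stored slots and the current state. The non-path cells of the sets $\mathcal P_t$ still belong to the sets $Q_t$ independently with probability $\rho$, because the run does not use these sets. Lemma B.1 therefore applies to each of the $J(2m+1)\le km$ fresh labelings, with $Y$ the next state. The success probabilities of the two experiments differ by at most

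$$
km\sqrt{2m\rho S}=\sqrt2/k . \tag{B.2}
$$

### B.4 The modified experiment

We finish with a round-by-round argument in the spirit of Nisan and Wigderson [19]. The path is conditioned to be legal and to stay inside the sets $Q_t$, so the pointers are not independent. We handle this by a change of measure.

Define a reference law $\mathbb P_0$ as follows.

- All pointers are independent and uniform.
- Independently of the pointers, the stored slots are drawn without any conditioning.
- For $1\le t<k$, each cell of $\mathcal P_t$ enters $Q_t$ independently with probability $\rho$. Each cell of $\mathcal C_k$ enters $Q_k$ independently with probability $\bar\rho$.
- The fresh labelings and shuffles follow the modified rule.

Under $\mathbb P_0$, each cell of layer $t\ge1$ belongs to $Q_t$ independently with probability $\bar\rho$. The modified rule depends only on $z$, the stored labels and the sets $Q_t$. In particular, it does not depend on which member of $Q_t$ lies on the path.

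Consequently, the modified experiment is $\mathbb P_0$ conditioned on $c_t\in A_t\cap Q_t$ for all $t\ge1$. Its density with respect to $\mathbb P_0$ is

$$
\prod_{t=1}^k\lambda_t,\qquad \lambda_t=\frac{G_t}{\bar\rho}\,\mathbf 1\{c_t\in A_t\cap Q_t\}. \tag{B.3}
$$

**Product structure.** We work under $\mathbb P_0$. Let $\mathcal F$ consist of all labels and shuffles, all sets $Q_t$, and all pointers outside $Q_1\cup\dots\cup Q_{k-1}$. Let $\Pi_s$ be the list of states after the first $s$ slots.

For $1\le t<k$, the cells of $Q_t$ occur exactly in the slots of $z_t$. By regularity, each slot contains cells from at most one of these sets. So, given $\mathcal F$, the event that $\Pi_s$ takes a given value is a product set in the blocks $X_{Q_1},\dots,X_{Q_{k-1}}$.

Given $(\mathcal F,\Pi_s)$, these blocks are therefore independent. Block $X_{Q_t}$ is uniform on the set $R_{t,s}$ of assignments that reproduce the recorded transitions in the slots of $z_t$ up to slot $s$. The definition of $s_t$ gives

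$$
R_{t,s_t}=R_{t,s_{t-1}} . \tag{B.4}
$$

**Exposed cells.** Put $\epsilon=k^{-2}$ and $\kappa=\epsilon^2\bar\rho/(4G)$. For $1\le t<k$, let $H_t$ be the set of cells $c\in Q_t$ such that the law of $X(c)$, under the uniform distribution on $R_{t,s_{t-1}}$, has relative entropy greater than $\kappa$ from uniform. Note that $H_1=\emptyset$.

Let $H_k$ consist of the output of the method. Since $s_{k-1}=B$, every $H_t$, including $H_k$, is determined by $(\mathcal F,\Pi_{s_{t-1}})$.

Call layer $t$ *exceptional* if $|H_t|>\epsilon\bar\rho N$, or if one of its classes contains fewer than $(1-\epsilon)\bar\rho N$ cells of $Q_t$. By the Chernoff bound, the second event has probability at most $Ge^{-\epsilon^2\bar\rho N/2}$.

The first event is impossible for $t=k$. For $t<k$, it implies by (1.4) that $R_{t,s_{t-1}}$ has density at most $e^{-\kappa\epsilon\bar\rho N}$. The observed value of $\Pi_{s_{t-1}}$ then has at most this probability given $\mathcal F$. There are at most $2^{BS}$ possible values, so the first event has probability at most $2^{BS}e^{-\kappa\epsilon\bar\rho N}$.

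Our parameters satisfy

$$
\frac{\epsilon^2\bar\rho N}2\ge\kappa\epsilon\bar\rho N=\frac{N}{4Gk^{46}S^2}\ge\frac{k^6GS}4,
\qquad (G/\bar\rho)^k\le e^{22k^2GS}.
$$

Since $B\le k^5$, for large $k$ we obtain

$$
(G/\bar\rho)^k\ \mathbb P_0(\text{layer }t\text{ is exceptional})\le k^{-2}. \tag{B.5}
$$

**Following the path.** Define

$$
Z_t=\prod_{j=1}^t\lambda_j\,\mathbf 1\{c_j\notin H_j\}.
$$

Then $\mathbb E_0Z_1=1$ and $0\le Z_t\le(G/\bar\rho)^k$.

For $1\le t<k$, condition on

$$
\mathcal G_t=(\mathcal F,\ \Pi_{s_t},\ X_{Q_1},\dots,X_{Q_{t-1}}).
$$

This determines $c_0,\dots,c_t$, as well as $Z_t$, $A_{t+1}$ and $H_{t+1}$. It also determines whether layer $t+1$ is exceptional.

Suppose that $Z_t>0$ and that layer $t+1$ is not exceptional. Then $c_t\in Q_t\setminus H_t$. By the product structure and (B.4), the conditional law $\nu$ of $X(c_t)$ has relative entropy at most $\kappa$ from the uniform law $u$ on $\mathcal C_{t+1}$. The set

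$$
A'=(A_{t+1}\cap Q_{t+1})\setminus H_{t+1}
$$

satisfies $u(A')\ge(1-2\epsilon)\bar\rho/G_{t+1}\ge\bar\rho/(2G)$. By (1.5) and the choice of $\kappa$,

$$
\nu(A')\ge(1-\epsilon)\,u(A')\ge(1-3\epsilon)\,\bar\rho/G_{t+1}.
$$

Hence $\mathbb E_0[Z_{t+1}\mid\mathcal G_t]\ge(1-3\epsilon)Z_t$ unless layer $t+1$ is exceptional. With (B.5), this gives

$$
\mathbb E_0Z_{t+1}\ge(1-3k^{-2})\,\mathbb E_0Z_t-k^{-2}.
$$

Therefore $\mathbb E_0Z_k\ge1-4/k$.

The variable $Z_k$ is at most the density (B.3), and it vanishes when the output equals $c_k$. So the method succeeds in the modified experiment with probability at most $4/k$. Adding (B.2) and the probability that $z$ is not regular, we find that Algorithm 2 succeeds with probability at most $8/k$. ∎

## C Proof of Theorem 3.4

**Upper bound.** Here $x^\star=\frac1n\sum_ia_i$. Divide the indices into groups of at most $\lfloor S/2\rfloor$, using $O(n/S)$ groups. For each group in turn, take $\lceil n\log(3n)\rceil$ samples, record the bits $a_i$ of that group, and add their sum to a running total. Each index is missed with probability at most $1/(3n)$. Thus the method returns $x^\star$ exactly with probability at least $2/3$.

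**Lower bound.** We may assume $1\le T\le n^2$. Supply the samples in $J=\lceil T/n\rceil$ batches. In each batch, index $i$ occurs an independent $\mathrm{Poisson}(2)$ number $\xi_i$ of times, and the order is uniformly random. At least $T$ samples arrive, except with probability $e^{-n/4}$. With its read counter, the state has $S'=O(S)$ bits.

Fix the random tape, the stored order and the input $a$. Let $\mathsf P_a$ be the law of the sequence of states after the batches. Let $\mathsf P_a^i$ be the same law when index $i$ is never delivered. The law $\mathsf P_a^i$ does not depend on $a_i$.

Fix a batch and the state before it. Let $\mathsf K$ be the law of the next state $Y$, and let $\mathsf K^i$ be its law given $\xi_i=0$. Define the squared Hellinger distance

$$
d_i=1-\sum_y\sqrt{\mathsf K(y)\,\mathsf K^i(y)} .
$$

Since $\xi_i=0$ has probability $e^{-2}$,

$$
2d_i\le\mathrm{KL}(\mathsf K^i\|\mathsf K)\le e^2\,I(Y;\xi_i).
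$$

By (1.3), $\sum_id_i\le3S'$. Let $\Sigma_i$ be the sum of $d_i$ over the batches along a trajectory. On every trajectory,

$$
\sum_{i=1}^n\Sigma_i\le3JS' . \tag{C.1}
$$

We next use a stopped form of the chain rule for Hellinger distance; compare [12]. Fix $\tau=2^{-11}$. Let $\mathsf P'$ use the transitions $\mathsf K^i$ as long as the accumulated sum of $d_i$, including the current batch, is at most $\tau$. After that it uses $\mathsf K$.

We claim that, from any history with remaining budget $\tau'$, the continuations under $\mathsf P_a$ and $\mathsf P'$ have Hellinger affinity at least $1-\tau'$. If the next $d_i$ exceeds $\tau'$, the two continuations coincide. Otherwise, backward induction gives affinity at least

$$
(1-d_i)(1-\tau'+d_i)\ge1-\tau' .
$$

This proves the claim, and so $\mathrm{TV}(\mathsf P_a,\mathsf P')\le\sqrt{2\tau}$.

The laws $\mathsf P'$ and $\mathsf P_a^i$ give equal probability to every trajectory with $\Sigma_i\le\tau$. Hence

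$$
\mathrm{TV}(\mathsf P_a,\mathsf P_a^i)\le2\sqrt{2\tau}+\mathsf P_a(\Sigma_i>\tau).
$$

Now average over the tape, the stored order, a uniform $a\in\{0,1\}^n$ and a uniform $i\in[n]$. By (C.1) and Markov's inequality,

$$
\mathbb E\,\mathrm{TV}(\mathsf P_a,\mathsf P_a^i)\le\frac1{16}+\frac{3JS'}{\tau n}. \tag{C.2}
$$

Let $a'$ be obtained from $a$ by flipping bit $i$. The two minimizers differ by $1/n$, so no output is correct for both inputs. Therefore

$$
\mathbb E\,\mathrm{TV}(\mathsf P_a,\mathsf P_{a'})\ge\frac13-2e^{-n/4}\ge\frac14 .
$$

Since $\mathsf P_a^i=\mathsf P_{a'}^i$ and $a'$ is also uniform, the left side of (C.2) is at least $1/8$. It follows that $JS'\ge\tau n/48$, that is, $(T/n+1)S=\Omega(n)$. For $S\le cn$ with $c$ small enough, this gives $T\ge cn^2/S$. ∎

## References

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

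[2] Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sums optimization. *NeurIPS*, 2017.

[3] Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. arXiv:1611.04982.

[4] S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.

[5] L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 1992.

[6] P. Beame, M. Saks, X. Sun and E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. *J. ACM*, 2003.

[7] G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023.

[8] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655.

[9] A. Chakrabarti, G. Cormode and A. McGregor. Robust lower bounds for communication and stream computation. *STOC*, 2008.

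[10] F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 1986.

[11] M. Dereziński. Stochastic variance-reduced Newton: Accelerating finite-sum minimization with large batches. arXiv:2206.02702.

[12] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

[13] Y. T. Lee and A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[14] J. D. Lee, Y. Sun and M. A. Saunders. Proximal Newton-type methods for minimizing composite functions. *SIAM J. Optim.*, 2014.

[15] S. C. Liu, Z. Song, H. Zhang, L. Zhang and T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. arXiv:2009.06106.

[16] J. Mairal. Optimization with first-order surrogate functions. *ICML*, 2013.

[17] M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827.

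[18] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[19] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[20] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

[21] M. Schmidt, N. Le Roux and F. Bach. Minimizing finite sums with the stochastic average gradient. *Math. Program.*, 2017.

[22] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[23] Z. Shi. Proximal stochastic Newton-type gradient descent methods for minimizing regularized finite sums. arXiv:1409.2979.

[24] A. Tsedenov and D. Kovalev. An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity. arXiv:2610.10495.

[25] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

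[26] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*, 2014.

[27] X. Zhang, L. Chen, Z. Li and J. Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040.
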